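\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lang}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}

\title{The Depth Cost of Passivity in Selective SSMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective State-Space Models (SSMs) such as Mamba, DeltaNet and DeltaProduct are kept stable by a quadratic energy that no transition matrix can increase. We determine what this passivity constraint costs on finite-state computation. Without it, one layer with bounded states recognizes any regular language. With it, an explicit $q$-state language requires exactly $q-1$ layers among networks with bounded states and continuous gates, whatever their width, and even with dense transitions and exact real arithmetic. The same depth is required if the quadratic energy is replaced by any strictly convex or smooth norm. Our main theorem shows that the obstruction persists at finite length $n$, with unbounded states, arbitrary positional encodings and Lipschitz constants polynomial in $n$. A passive network with $L\le q-5$ layers then needs width $n^{\Omega(1/(L\log 2L))}$, while width $O(qn^{1/L})$ suffices. In particular, no fixed depth lets passive SSMs recognize all regular languages at logarithmic fixed-point precision. The proof rests on an erasure principle: a long product of contractions cannot follow permutations that are routed through a merge of two states.
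\end{abstract}

\section{Introduction}
\label{sec:intro}
Mamba \citep{mamba}, GLA \citep{gla}, DeltaNet \citep{deltanet} and DeltaProduct \citep{deltaproduct} all stack recurrences of the form
\begin{equation}
\label{eq:intro}
h_t=A_th_{t-1}+b_t,
\end{equation}
where $A_t$ and $b_t$ are computed from the tokens and from the layers below. Because the data choose the matrices, stability has to hold for every sequence of choices. The usual guarantee is one quadratic energy that no $A_t$ increases. The architectures above have such an energy by design, since $\|A_t\|_2\le1$. \citet{source} study this hypothesis under the name \emph{universal quadratic storage}. They derive from it a linear matrix inequality (LMI) and a form of irreversible forgetting, and they use the LMI as a training penalty. Their analysis concerns a single recurrent core. It leaves open what the hypothesis means for a deep network and how it trades off against expressivity.

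This tradeoff has a concrete form. If the norm constraint is dropped, a constant number of layers recognizes every regular language. One layer suffices with general transitions \citep{illusion,pdssm}, and four suffice with the transitions of RWKV-7 \citep{rwkv}. If the constraint is kept, every regular language can still be recognized, but the known constructions use more layers for larger automata \citep{grazzi,deltaproduct}. Is this growth necessary, or could a shallow passive network compensate with wide, dense, real-valued layers?

We prove that it is necessary. The hard task is a shell game with $q$ cups, in which two cups can be swapped and one cup can be emptied into another. Swaps alone are easy for one passive layer, because permutation matrices are orthogonal. Once merges are allowed, each additional cup costs an additional layer.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.43\linewidth}p{0.50\linewidth}}
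\toprule
\textbf{Existing ingredient} & \textbf{What is new here}\\
\midrule
Cascade lower bounds for finite semigroups \citep{rhodes,rhodestilson}.
& An exact depth bound for networks with infinitely many reachable states.\\
\midrule
Operator bounds for nonlocal games \citep{tsirelson} and Gaussian lifts of contractions \citep{janson}.
& A proof that time-varying contractions lose track of permutations routed through a merge.\\
\midrule
Quasirandom groups \citep{gowers} and recursive error reduction \citep{dawson}.
& An error-squaring step for non-invertible matrices, which makes the loss accurate enough to repeat in every layer.\\
\bottomrule
\end{tabular}
\caption{The tools we borrow and the results we obtain with them.}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item \textbf{The exact depth cost.} With bounded states and continuous gates, the $q$-cup game needs $q-1$ passive layers, and this number suffices for every $q$-state automaton. Strictly convex or smooth norms do no better than quadratic storage, whereas the $\ell^1$ norm allows one layer (Theorem~\ref{thm:exact}).
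\item \textbf{A polynomial width bound at finite length.} With $L\le q-5$ layers and polynomial Lipschitz constants, the least width for length $n$ lies between $n^{\Omega(1/(L\log 2L))}$ and $O(qn^{1/L})$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:width}). The lower bound uses no complexity conjecture and no structure of the transitions beyond their norm.
\item \textbf{An erasure principle.} Any sufficiently long sequence of contractions admits inputs that realize all even permutations of the remaining cups and have almost the same matrix product (Proposition~\ref{prop:erasure}).
\end{enumerate}

\paragraph{Reading guide.}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:upper} recalls the constructions against which the lower bounds are measured. Section~\ref{sec:exact} treats networks that must work at all lengths. Section~\ref{sec:finite} contains the main theorem and does not depend on Section~\ref{sec:exact}. The main text gives sketches, and Appendix~\ref{app} gives complete proofs.

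\section{Related Work}
\label{sec:related}

\subsection{Stability and Expressivity of Modern SSMs}
Storage functions go back to \citet{willems}, and we take their formulation for selective SSMs from \citet{source}. \citet{grazzi} and \citet{deltaproduct} recognize all regular languages with non-expansive transitions, through the Krohn--Rhodes decomposition. The latter paper contrasts this with the constant-depth construction of RWKV-7, whose copy matrices have norm $\sqrt2$. The closest lower bound we know is due to \citet{ckda}. They show that one non-expansive layer cannot track $\Sym(5)$ if each head reaches finitely many states and each head transition has at most one non-real eigenvalue pair on the unit circle. They also recognize all regular languages with three layers when expansion is allowed. Our bounds apply at every depth, with neither a spectral restriction nor a finiteness assumption.

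\subsection{Lower Bounds for Multi-Layer SSMs}
\citet{illusion} place diagonal SSMs in $\mathsf{TC}^0$. \citet{sarrof} and \citet{shakerinava} characterize what diagonal stacks can track at finite precision, and \citet{heo} study depth through Lie algebras. These arguments use the commutativity of the transitions, which passivity does not provide. Indeed, one passive layer already solves an $\mathsf{NC}^1$-complete word problem. \citet{zubicmulti} prove a depth hierarchy for general SSMs by communication complexity, using function tables of growing size. That method does not distinguish passive layers from others, and a fixed regular language has constant communication cost.

\subsection{Semigroup Complexity and Reversible Computation}
Every finite automaton is simulated by a cascade of permutation and reset automata \citep{krohn,zeiger}. The monoid of all maps on $q$ points needs $q-1$ group levels in such a decomposition \citep{rhodes,rhodestilson}, and its singular maps are products of idempotents \citep{howie}. Section~\ref{sec:exact} adapts this classical descent to real-valued layers, using the behavior of products of contractive projections \citep{bruck}. Related restrictions are known for quantum automata \citep{ambainis}. Compactness arguments of this kind give no length bound, and they do not cover gates that vary with position or states that count. Section~\ref{sec:finite} therefore needs a different proof.

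\section{Preliminaries: Deep Selective SSMs and Passivity}
\label{sec:prelim}

\subsection{Notation}
We write $[r]=\{1,\dots,r\}$. The monoid of all maps $[r]\to[r]$ is $T_r$, and $\Sym(r)$ and $\Alt(r)$ are the symmetric and alternating groups. Maps compose from right to left. The \emph{merge} $e_r\in T_r$ sends $r$ to $r-1$ and fixes the other points. It is standard that $e_r$ and the transpositions generate $T_r$. Unless stated otherwise, vector norms are Euclidean, matrix norms are operator norms, and logarithms have base $2$. A \emph{contraction} is a linear map of norm at most $1$.

\subsection{The Task, Intuitively}
A ball starts in cup $1$. The alphabet $\Sigma_q\subset T_q$ consists of the transpositions, the identity (a \emph{no-op}), and $e_q$, which empties cup $q$ into cup $q-1$. A word $v=x_1\cdots x_t$ acts by $f_v=x_t\circ\dots\circ x_1$. The language to be recognized is
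\[
\Lang_q=\{v: f_v(1)=1\}.
\]
We say that $v$ \emph{realizes} $g\in T_r$ if $f_v$ agrees with $g$ on $[r]$.

After a merge, cup $q$ is known to be empty. Suppose that later swaps move this vacancy around, and that it ends in one of the two cups involved in the next merge. The net effect is then a permutation of $[q-1]$, but which permutation depends on where the vacancy went. One passive layer can follow the vacancy, and a second can use that information to follow the permutation. The difficulty then repeats within $[q-1]$. Our theorems show that this division of labor cannot be avoided.

\subsection{System Definition and Assumptions}
A \emph{network} of depth $L\ge1$, width $N\ge1$ and window $w\ge1$ has states $h^\ell_t\in\R^N$, fixed initial states $h_0^\ell$, and dynamics
\begin{equation}
\label{eq:network}
h^\ell_t=A^\ell_t(c^{\ell-1}_t)\,h^\ell_{t-1}+b^\ell_t(c^{\ell-1}_t)\quad(1\le\ell\le L),
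\qquad y_t=o_t(c^L_t)\in\R.
\end{equation}
Here the \emph{context}
\[
c_t^\ell=(x_j,h^1_j,\dots,h^\ell_j)_{t-w<j\le t}
\]
collects the recent tokens and the recent states of the first $\ell$ layers. Times $j\le0$ are filled with no-ops and initial states. The gates $A^\ell_t,b^\ell_t$ and the output map $o_t$ are arbitrary functions. They absorb feedforward blocks, normalization, residual connections, short convolutions, sliding-window attention and positional encodings. The width counts all real state coordinates of a layer, over all heads.

The network \emph{recognizes} a language up to length $n$ if, for $1\le t\le n$, it has $y_t\ge1$ when $x_1\cdots x_t$ is in the language and $y_t\le0$ otherwise. Any other positive margin reduces to this one by rescaling $o_t$.

\begin{definition}[Regularity]
The distance between two contexts with the same tokens is the largest distance between corresponding states. For $\Lambda\ge2$, a network is \emph{$\Lambda$-regular} up to length $n$ if the following hold for all $\ell$ and all $t\le n$.
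\begin{enumerate}[label=(\roman*)]
\item The initial states, and the vectors $b^\ell_t$ that occur on some input, have norm at most $\Lambda$.
\item The maps $A^\ell_t$, $b^\ell_t$ and $o_t$ are $\Lambda$-Lipschitz between contexts that occur at time $t$ and have the same tokens.
\end{enumerate}
\end{definition}

\begin{remark}[Networks that are regular]
\label{rem:regular}
The dependence on tokens and positions may be discontinuous. If all states lie on the grid $2^{-B}\mathbb Z^N$, the transitions are contractions, and the initial states, drives and outputs have norm at most $2^B$, then arbitrary gates are $2^{2B+1}$-regular. Thus $\Lambda=n^{O(1)}$ covers exact computation at logarithmic fixed-point precision. It also covers any fixed real-valued network with contractive transitions whose maps have values and local Lipschitz constants of polynomial growth. This follows by induction on $\ell$ from $\|h^\ell_t\|\le\|h_0^\ell\|+t\max_{j\le t}\|b^\ell_j\|$.
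\end{remark}

\subsection{Passivity and Quadratic Storage}
\begin{definition}[Passive network]
A network is \emph{passive} if every matrix $A^\ell_t$ that occurs is a contraction.
\end{definition}

For \eqref{eq:intro}, the condition $\|A_t\|\le1$ is equivalent to the dissipation inequality
\[
\tfrac12\|h_t\|^2-\tfrac12\|h_{t-1}\|^2\le\ip{b_t}{h_t}\qquad\text{for all }h_{t-1},b_t.
\]
One direction follows from $\|h_{t-1}\|\ge\|h_t-b_t\|$, and the other from taking $b_t=0$.

\begin{remark}[Other quadratic storages]
\label{rem:storage}
Suppose that each layer has input-independent matrices $P_t$ with
\[
A_t^\top P_tA_t\preceq P_{t-1},\qquad \kappa^{-1}I\preceq P_t\preceq\kappa I.
\]
In the coordinates $P_t^{1/2}h_t$ the network is passive, and $\Lambda$ grows to at most $\kappa^2\Lambda$. The upper-left block of the sampled LMI of \citet{source} gives this condition with a constant matrix $P$. Our lower bounds therefore apply whenever that LMI holds in every layer with $P\succ0$, whatever the ports. The choice $P_t=(1+\nu)^{-2t}I$ also covers transitions with $\|A_t\|\le1+\nu$, and it keeps $\Lambda$ polynomial when $\nu=O((\log n)/n)$.
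\end{remark}

\section{What Stable Layers Can Compute}
\label{sec:upper}
The following constructions are known in substance. Part (a) is the one-hot simulation \citep{illusion,pdssm}, part (b) is a permutation-reset cascade \citep{zeiger}, and part (c) is a blocked prefix computation, as in \citet{liu}.

\begin{proposition}[Three ways to simulate an automaton]
\label{prop:upper}
The language of any deterministic automaton with $q\ge2$ states is recognized
\begin{enumerate}[label=(\alph*)]
\item at all lengths, by one layer of width $q$ whose transitions do not increase the $\ell^1$ norm;
\item at all lengths, by a passive network of depth $q-1$, width $q$ and window $2$;
\item up to length $n$, by a passive $q^2$-regular network of any given depth $L$ and width $q\lceil(n+1)^{1/L}\rceil$.
\end{enumerate}
In (a) and (b), the states are bounded and the maps are continuous and independent of $t$.
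\end{proposition}

\begin{proof}[Proof Sketch]
In (b), each layer rules out one more state of the automaton. In (c), each layer stores the maps of a few consecutive chunks of the input, and the chunks grow geometrically with the layer. See Appendix~\ref{app:upper}.
\end{proof}

\paragraph{ML implication.} \textit{The layer in (a) is stable under arbitrary selection, with storage $\|h\|_1^2$. Stability as such therefore costs no depth. The cost established below comes from the shape of the storage function.}

\section{The Exact Depth Imposed by Universal Storage}
\label{sec:exact}
A norm is \emph{strictly convex} if its unit sphere contains no segment, and \emph{smooth} if it is differentiable away from zero. In finite dimension, a norm is smooth exactly when its dual is strictly convex.

\begin{theorem}[Exact depth]
\label{thm:exact}
Let $q\ge3$. Consider a network of any width and window such that
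\begin{enumerate}[label=(\roman*)]
\item the gates and the output map are continuous in the states and independent of $t$;
\item the states are bounded uniformly over all inputs;
\item each layer has a strictly convex or smooth norm that none of its transitions increases.
\end{enumerate}
If the network recognizes $\Lang_q$ at all lengths, then $L\ge q-1$. Depth $q-1$ is attained by a passive network.
\end{theorem}

\begin{proof}[Proof Sketch]
Suppose the first $\ell$ layers have a limiting state to which they can return while the input realizes any map of $r=q-\ell$ cups. These returns act on the next layer through a compact semigroup of affine maps. With one spare cup, a transposition is a product of three idempotents. By (iii), a product of idempotents cannot rotate the directions whose length it preserves. The next layer therefore also has a state to which it can return while the input realizes any map of $r-1$ cups. If two cups remain after the last layer, one limiting state must give two different answers. See Appendix~\ref{app:exact}.
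\end{proof}

\paragraph{ML implication.} \textit{Under these hypotheses, depth $L$ suffices for all automata with $L+1$ states and fails on one with $L+2$ states. More heads, more Householder factors per token and fully dense transitions do not move this threshold. Neither does an $\ell^p$ storage with $1<p<\infty$.}

\section{From Unbounded Length to Finite Length}
\label{sec:finite}
A network designed for one length $n$ has resources that Theorem~\ref{thm:exact} excludes. It can count, use its position, and amplify signals of size $1/\mathrm{poly}(n)$. We now show that these resources save at most three layers, unless the width is polynomial in $n$.

\subsection{The Length--Width--Depth Bound}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $L\le q-5$. Suppose a passive network of depth $L$, width $N$ and window $w$ is $\Lambda$-regular and recognizes $\Lang_q$ up to length $n$. Put
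\[
s=\bigl\lceil\max\{20,\;N+1,\;q,\;w,\;\log(n\Lambda)\}\bigr\rceil,
\qquad
p=1+\frac{8L\log(n\Lambda)}{\log s}.
\]
Then
\begin{equation}
\label{eq:main}
n<s^{\,L(47+6\log p)}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
We restrict the input to a sequence of blocks, each offering a list of words. The lists are chosen so that the first $\ell$ layers carry almost no information from one block to the next, although the blocks can still permute and merge $q-\ell$ cups. The next layer then acts in each block by a matrix that depends, up to a small error, only on that block's word. Proposition~\ref{prop:erasure} below produces longer blocks across which this layer also carries almost no information. One cup is lost in the process. After $L$ steps we have a word in $\Lang_q$ and a word outside it with nearly equal outputs. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Width and precision]
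\label{cor:width}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda\le n^a$ with $a\ge1$, and $n$ is large enough in terms of $q,w,a$, then
\[
N\ge n^{1/(200\,L\log(2aL))}.
\]
\item For every $\Lambda$, we have $s\ge2^{\sqrt{(\log n)/(30L)}}$. Hence, for fixed $q$, the quantities $N$, $w$ and $\log\Lambda$ cannot all be polylogarithmic in $n$.
\end{enumerate}
\end{corollary}

\paragraph{ML implication.} \textit{For every $L$, the language $\Lang_{L+5}$ is recognized at constant width by one non-passive layer, or by $L+4$ passive layers. With $L$ passive layers it needs polynomial width. This applies to Mamba, GLA, DeltaNet, DeltaProduct and any mixture of them, as long as their transitions are non-expansive and $\Lambda$ is polynomial. A constant-depth universality theorem like that of RWKV-7 is thus impossible for these models.}

\subsection{Erasure by Products of Contractions}
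Call $(\sigma,\tau)\in\Alt(r)^2$ \emph{admissible} if $\tau\sigma(r)\in\{r-1,r\}$, and let $\mathcal P_r$ be the set of admissible pairs. For such a pair,
\[
\pi(\sigma,\tau)=(e_r\tau\sigma)|_{[r-1]}
\]
is a permutation of $[r-1]$, and every permutation of $[r-1]$ arises in this way. Given matrices $F_j(\sigma),G_j(\tau)$ and a sequence $\omega=((\sigma_j,\tau_j))_{j\le m}\in\mathcal P_r^m$, define
\begin{equation}
\label{eq:products}
M(\omega)=G_m(\tau_m)F_m(\sigma_m)\cdots G_1(\tau_1)F_1(\sigma_1),
\qquad
\pi(\omega)=\pi(\sigma_m,\tau_m)\cdots\pi(\sigma_1,\tau_1).
\end{equation}

\begin{proposition}[Erasure]
\label{prop:erasure}
Let $s\ge20$, $6\le r\le s$ and $2\le d\le s$ be integers, and let $1\le p\le s^3$. Put $m=s^{38+6\lceil\log p\rceil}$. For any contractions $F_j(\sigma),G_j(\tau)\in\R^{d\times d}$ there are sequences $\omega_g\in\mathcal P_r^m$, one for each $g\in\Alt(r-1)$, such that
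\[
\pi(\omega_g)=g\qquad\text{and}\qquad\|M(\omega_g)-M(\omega_{g'})\|\le s^{-p}\quad\text{for all }g,g'.
\]
\end{proposition}

\begin{proof}[Proof Sketch]
The permutation $\pi(\sigma,\tau)$ depends jointly on $\sigma$ and $\tau$, whereas each matrix sees only one of them. For contractions on any Hilbert space, this loses a fixed fraction of the correlation at every step. A Gaussian lift turns the loss into closeness $\delta$ after $\mathrm{poly}(r,d,1/\delta)$ steps. That accuracy is insufficient for a deep network, which can accumulate errors over the whole input. We therefore combine several $\delta$-close families. To first order, their differences simply add. Since $\Alt(r-1)$ is perfect, we can keep this sum fixed while realizing every product, which essentially squares $\delta$. See Appendix~\ref{app:erasure}.
\end{proof}

\paragraph{ML implication.} \textit{This is an operational form of irreversible forgetting. On suitable inputs, a passive layer loses information that the automaton retains, even though the layer has ample room to store it.}

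\subsection{Limitations}
\paragraph{A bound on amplification is necessary.}
Dividing the transitions of Proposition~\ref{prop:upper}(a) by $\sqrt2$ gives a passive layer for $\Lang_q$, provided the output is amplified by $2^{t/2}$. Rounding the state to integers after each step would restore the amplitude too. Such rounding makes the recurrence nonlinear and falls outside \eqref{eq:network}. See \citet{nowak} for the role of numerical semantics.

\paragraph{Remaining gaps.}
Theorem~\ref{thm:main} does not settle the depths $q-4$, $q-3$ and $q-2$. The exponents in our upper and lower width bounds differ by a factor $O(\log 2L)$. We have not optimized the constants, and they are too large to predict failure lengths of deployed models.

\paragraph{Scope.}
The lower bounds concern worst-case inputs. They do not cover global attention, or generated tokens that are fed back while the input is being read.

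\section{Conclusion}
A universal quadratic storage has a precise computational price. Simulating all $q$-state automata takes one stable layer without it and $q-O(1)$ layers with it, unless the width or the precision grows substantially with the input length. This explains why the known non-expansive constructions are deep and why the shallow ones use expanding matrices. Polyhedral storage functions avoid the price. They are therefore natural candidates for certifying architectures that have to merge states as well as permute them.

\appendix
\section{Theoretical Proofs}
\label{app}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}
Identify the states of the automaton with $[q]$, the initial state with $1$, and each letter with its map.

\paragraph{(a)} Let $h_t$ be the indicator vector of the current state. The matrix of a letter has a single entry $1$ in each column and zeros elsewhere, so it does not increase the $\ell^1$ norm. The output sums the accepting coordinates.

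\paragraph{(b)} We maintain sets $[q]=C^0_t\supset C^1_t\supset\dots\supset C_t^{q-1}$ with
\[
|C_t^\ell|=q-\ell,\qquad C_0^\ell=[q-\ell],\qquad x_t(C^\ell_{t-1})\subseteq C^\ell_t.
\]
Layer $\ell$ stores the indicator vector of the single element of $C^{\ell-1}_t\setminus C_t^\ell$. With window $2$, its gates know $x_t$, $C^{\ell-1}_{t-1}$ and $C^{\ell-1}_t$. If $x_t$ maps $C^{\ell-1}_{t-1}$ bijectively onto $C^{\ell-1}_t$, the layer applies the partial permutation matrix of this bijection, with $b=0$. Otherwise it takes $A=0$ and writes the least element of $C^{\ell-1}_t\setminus x_t(C^{\ell-1}_{t-1})$. Both matrices are contractions, and both updates give $x_t(C^\ell_{t-1})\subseteq C^\ell_t$. Thus $C^{q-1}_t$ consists of the current state. Only finitely many contexts occur, so the gates and the output extend to continuous maps.

\paragraph{(c)} Let $B=\lceil(n+1)^{1/L}\rceil$. Each layer has $B$ slots, and a slot holds an element of $T_q$ as a list of $q$ integers. For layer $\ell$, cut time into chunks of length $B^{\ell-1}$. At the end of chunk $j$, the layer overwrites slot $j\bmod B$ with the map of that chunk. For $\ell=1$ this map is the current token. For $\ell>1$ it is the composition of the $B$ maps then stored in layer $\ell-1$. All transitions are diagonal with entries in $\{0,1\}$. The base-$B$ digits of $t<B^L$ decompose the prefix of length $t$ into chunks that are still stored, so the context determines the answer. Start from zero states and output $0$ or $1$. The states are integer vectors and the drives have norm at most $q^{3/2}$, with entries in $[0,q]$ on a slot determined by $t$. Hence the network is $q^2$-regular. \qed

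\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
We use the standard fact that, in a compact metric semigroup, the closure of the positive powers of any element contains an idempotent. We call it an \emph{idempotent power} of that element. It commutes with the element.

\begin{lemma}
\label{lem:semigroup}
Let $r\ge3$, and fix a strictly convex or smooth norm on $\R^N$. Let $S$ be a compact semigroup of pairs $(\Phi,f)$ under composition, where $\Phi$ is an affine map whose linear part does not increase the norm, and $f\in T_r$. Suppose every $f\in T_r$ occurs. Then $S$ contains a pair $(\Psi,f_0)$ with $f_0([r])\subseteq[r-1]$ such that, for every $g\in T_{r-1}$, some $(\Phi,f)\in S$ satisfies $f|_{[r-1]}=g$ and $\Phi\Psi=\Psi$.
\end{lemma}

\begin{proof}
We first prove the following claim.
\begin{quote}
If $(\Phi,f)$ is a product of idempotents of $S$, and $(\Theta,f')$ is an idempotent power of it, then $\Phi\Theta=\Theta$.
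\end{quote}
Let $U$ and $\Pi$ be the linear parts of $\Phi$ and $\Theta$. Suppose first that the norm is strictly convex. If $P$ is a projection of norm at most $1$ and $\|Pz\|=\|z\|$, then
\[
\|\tfrac12(z+Pz)\|\ge\|P\tfrac12(z+Pz)\|=\|z\|,
\]
which forces $Pz=z$. Since $U$ is a product of such projections, it fixes every vector whose norm it preserves. A vector $z$ in the range of $\Pi$ is a limit of vectors $U^jz$ with $j\ge1$, so $U$ preserves its norm. Hence $U\Pi=\Pi$. If the norm is smooth, the same argument for the transposes gives $\Pi U=\Pi$, and $U$ commutes with $\Pi$. In both cases, $\Theta\Phi=\Phi\Theta=\Theta+c$ for a constant vector $c$. Then $\Theta\Phi^j=\Theta+jc$, and compactness gives $c=0$. This proves the claim.

Taking idempotent powers shows that every idempotent of $T_r$ is the second coordinate of an idempotent of $S$. Among the idempotents $\iota=(E,e_r)\in S$, choose one for which the image of $E$ has least dimension.

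Fix distinct $i,j\in[r-1]$. Write $a\to b$ for the idempotent that sends $a$ to $b$ and fixes all other points. Applying $i\to r$, then $j\to i$, then $r\to j$ acts on $[r-1]$ as the transposition $(i\,j)$. Lift these three maps to idempotents of $S$, multiply them, and multiply by $\iota$ on both sides. The result is a product of idempotents of the form $(\Phi,(i\,j)e_r)$, with $E\Phi=\Phi E=\Phi$. An idempotent power of it has the form $(\Theta,e_r)$, with $E\Theta=\Theta E=\Theta$. The image of $\Theta$ is contained in that of $E$, so by minimality the two images are equal. As $\Theta$ fixes its image pointwise, $\Theta=\Theta E=E$. The claim now gives $\Phi=\Phi E=E$. We have shown that
\[
(E,(i\,j)e_r)\in S\qquad\text{for all distinct }i,j\in[r-1].
\]

Finally, take $\zeta\in S$ with second coordinate $(r-1)\to(r-2)$, and let $(\Psi,f_0)$ be an idempotent power of $\iota\zeta\iota$. Then $f_0([r])\subseteq[r-1]$, $f_0|_{[r-1]}=e_{r-1}$, and $E\Psi=\Psi\Psi=\Psi$. The pairs $(\Phi,f)\in S$ with $\Phi\Psi=\Psi$ and $f([r-1])\subseteq[r-1]$ form a semigroup. Their restrictions to $[r-1]$ include $e_{r-1}$ and every transposition, so they include all of $T_{r-1}$.
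\end{proof}

Depth $q-1$ is attained by Proposition~\ref{prop:upper}(b). For the lower bound, suppose that $L\le q-2$.

\paragraph{1. Removing the window.}
Insert a run of $(L+1)w$ no-ops at the start of the input and after each letter. This does not change the position of the ball. In each run, sample the state of layer $\ell$ after $\ell w$ steps. Between two of its sampling times, the gates of layer $\ell$ see only no-ops, the new letter, and states of lower layers later than their own earlier samples. By induction on $\ell$, these gates are continuous functions of the earlier samples of the lower layers, for each choice of the letter. Likewise, the output at the end of a run is a continuous function of the $L$ samples in that run.

Consequently, a word $v$ acts on the samples $z$ of the first $\ell$ layers by a continuous map $z\mapsto v(z)$. It acts on the sample of layer $\ell+1$ by an affine map $\Phi_{v,z}$ that depends continuously on $z$, and
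\begin{equation}
\label{eq:cocycle}
\Phi_{vv',z}=\Phi_{v',v(z)}\circ\Phi_{v,z}.
\end{equation}
Let $X^\ell_r$ be the closure of the set of samples of the first $\ell$ layers after words that leave the ball in $[r]$. For $\ell=0$ it is a single point. These sets are compact, so $X^{\ell+1}_r$ projects onto $X^\ell_r$. If $f_v([r])\subseteq[r']$, then $v$ maps $X_r^\ell$ into $X^\ell_{r'}$. By continuity, for $z\in X^\ell_r$ the linear part of $\Phi_{v,z}$ does not increase the norm of layer $\ell+1$.

\paragraph{2. Descending through the layers.}
Say that $g\in T_r$ \emph{recurs} at $z$ if there are words $v_j$ realizing $g$ with $v_j(z)\to z$. We claim that for $0\le\ell\le L$ and $r=q-\ell$, there is $z\in X^\ell_r$ at which every $g\in T_r$ recurs. For $\ell=0$ this holds because $\Sigma_q$ generates $T_q$.

Assume the claim for some $\ell<L$, so that $r\ge3$. Choose $z_0$ with $(z,z_0)\in X_r^{\ell+1}$. Let $S$ be the set of pairs $(\Phi,f)$ for which there are words $v_j$ realizing $f\in T_r$ with
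\[
v_j(z)\to z\qquad\text{and}\qquad\Phi_{v_j,z}\to\Phi.
\]
The maps $\Phi_{v,z}$ have bounded linear parts and send $z_0$ into a bounded set. Hence $S$ is compact, and every $f\in T_r$ occurs in it.

To see that $S$ is a semigroup, take $(\Phi,f),(\Phi',f')\in S$. First fix a word $v'$ realizing $f'$ with $(v'(z),\Phi_{v',z})$ as close as desired to $(z,\Phi')$. Then let $v$ run through a sequence of words for $(\Phi,f)$. By \eqref{eq:cocycle} and continuity for the fixed word $v'$, the pairs $(v'(v(z)),\Phi_{vv',z})$ converge to $(v'(z),\Phi_{v',z}\Phi)$. Thus $(\Phi'\Phi,f'f)\in S$.

Let $(\Psi,f_0)$ be given by Lemma~\ref{lem:semigroup}, and put $z'=\Psi(z_0)$. Applying the words for $(\Psi,f_0)$ to $(z,z_0)$ shows that $(z,z')\in X^{\ell+1}_{r-1}$. For each $g\in T_{r-1}$, the lemma gives $(\Phi,f)\in S$ with $f|_{[r-1]}=g$ and $\Phi(z')=z'$. So $g$ recurs at $(z,z')$, which completes the induction.

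\paragraph{3. The contradiction.}
At $\ell=L$ we have $r\ge2$, so the constant maps with values $1$ and $2$ both recur at some $z\in X^L_r$. If $v$ realizes the constant map with value $i$, then $v(z)$ is a limit of samples reached with the ball in cup $i$. Hence $z$ is such a limit for both $i=1$ and $i=2$. The continuous output at $z$ is then at least $1$ and at most $0$, which is impossible. \qed

\subsection{Proof of Proposition~\ref{prop:erasure}}
\label{app:erasure}
For a finite group $H$, let $V$ be the space of functions on $H$ with sum zero, with the inner product given by summation. Let $\rho$ be the unitary representation of $H$ on $V$ by left translation. The vectors $\psi_g=\mathbf 1_{\{g\}}-1/|H|$ have norm at most $1$, and
\begin{equation}
\label{eq:regular}
\rho(u)\psi_g=\psi_{ug},\qquad
\ip{\psi_u}{\psi_g}=\mathbf 1[u=g]-\frac1{|H|},\qquad
\E_{u\in H}\,\rho(u)=0.
\end{equation}
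All averages over finite sets are uniform. In the next two lemmas, $H=\Sym(r-1)$, viewed as the stabilizer of $r$ in $\Sym(r)$. Throughout, $r\ge6$ and $d\ge2$.

\begin{lemma}[Loss of correlation in one step]
\label{lem:gap}
Let $F(\sigma)$ and $G(\tau)$ be contractions on a Hilbert space $\mathcal H$. Then
\[
W=\E_{(\sigma,\tau)\in\mathcal P_r}\;G(\tau)F(\sigma)\otimes\rho(\pi(\sigma,\tau))
\]
satisfies $\|W\|^2\le1-1/(36r^2)$.
\end{lemma}

\begin{proof}
Let $\xi\in\mathcal H\otimes V$ be a unit vector. Write $\rho$ also for $I\otimes\rho$, and put $\xi_\sigma=(F(\sigma)\otimes I)\xi$. For $\tau\in\Sym(r)$, let $\varphi(\tau)$ be the average of $\rho(u)\xi_{\tau^{-1}u}$ over the elements $u\in H$ that have the same sign as $\tau$. Then
\begin{equation}
\label{eq:equivariant}
\|\varphi(\tau)\|\le1,\qquad\varphi(u\tau)=\rho(u)\varphi(\tau)\quad(u\in H).
\end{equation}

Let $\alpha$ be the transposition of $r-1$ and $r$, so that $e_r\alpha=e_r$. Fix $\tau\in\Alt(r)$. Half of its admissible partners are $\sigma=\tau^{-1}u$ with $u\in H$ even. The other half are $\sigma=\tau^{-1}\alpha u$ with $u\in H$ odd. In both cases $\pi(\sigma,\tau)=u$. Therefore
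\[
W\xi=\E_{\tau\in\Alt(r)}\,(G(\tau)\otimes I)\,\frac{\varphi(\tau)+\varphi(\alpha\tau)}2.
\]
Let $\|\cdot\|_*$ be the root-mean-square norm of a function on $\Sym(r)$, and put $\theta=\|\varphi-\varphi(\alpha\,\cdot)\|_*$. The function $\varphi(\tau)+\varphi(\alpha\tau)$ is invariant under $\tau\mapsto\alpha\tau$, so it has the same mean square on $\Alt(r)$ as on $\Sym(r)$. The parallelogram identity gives
\begin{equation}
\label{eq:parallelogram}
\|W\xi\|^2\le\|\varphi\|_*^2-\theta^2/4.
\end{equation}

Let $\alpha'\in H$ be the transposition of $r-2$ and $r-1$. By \eqref{eq:equivariant},
\[
\|\varphi(\alpha\alpha'\,\cdot)-\rho(\alpha')\varphi\|_*=\theta.
\]
Apply this three times. Since $(\alpha\alpha')^3$ is the identity and $(\alpha')^3=\alpha'$, we get $\|\varphi-\rho(\alpha')\varphi\|_*\le3\theta$. Substituting $u\tau$ for $\tau$ and using \eqref{eq:equivariant} gives the same bound with $u^{-1}\alpha'u$ in place of $\alpha'$, hence for every transposition in $H$. Every $u\in H$ is a product of at most $r$ transpositions, so $\|\varphi-\rho(u)\varphi\|_*\le3r\theta$. Averaging over $u$ and using \eqref{eq:regular} yields $\|\varphi\|_*\le3r\theta$. Substitute this in \eqref{eq:parallelogram} and use $\|\varphi\|_*\le1$.
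\end{proof}

\begin{lemma}[Coarse erasure]
\label{lem:coarse}
Let $0<\delta\le1$ and $m\ge720\,r^4d^3/\delta^2$. For any contractions $F_j(\sigma),G_j(\tau)\in\R^{d\times d}$ there are $\omega_g\in\mathcal P_r^m$, for $g\in H$, with $\pi(\omega_g)=g$ and $\|M(\omega_g)-M(\omega_{g'})\|\le\delta$ for all $g,g'$.
\end{lemma}

\begin{proof}
Give $\R^{d\times d}$ the Frobenius inner product and its standard Gaussian measure $\gamma$. The function
\[
\mathcal E_Z(X)=\exp\bigl(\ip ZX-\tfrac12\|Z\|_F^2\bigr)
\]
is the density, with respect to $\gamma$, of the standard Gaussian centered at $Z$. In $L^2(\gamma)$ we have $\ip{\mathcal E_Z}{\mathcal E_{Z'}}=\exp\ip Z{Z'}$. Let $\mathcal H$ be the closed span of these functions. Comparing inner products shows that
\[
\mathcal E_Z\longmapsto\bigoplus_{j\ge0}\frac{Z^{\otimes j}}{\sqrt{j!}}
\]
extends to an isometry on $\mathcal H$. If $F$ is a contraction, then so are $Z\mapsto FZ$ and all its tensor powers. Hence $\mathcal E_Z\mapsto\mathcal E_{FZ}$ extends to a contraction of $\mathcal H$. This is the usual second quantization of $F$ \citep{janson}.

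Put $\lambda=4dr/\delta$, and let $\omega$ be uniform in $\mathcal P_r^m$. Let $W_j$ be the operator of Lemma~\ref{lem:gap} built from the lifts of $F_j$ and $G_j$. Independence of the $m$ pairs gives
\[
\E\bigl[\mathcal E_{\lambda M(\omega)}\otimes\psi_{\pi(\omega)}\bigr]=W_m\cdots W_1(\mathcal E_{\lambda I}\otimes\psi_{\mathrm{id}}).
\]
The norm of this vector is at most
\[
\exp\Bigl(\frac{\lambda^2d}2-\frac m{72r^2}\Bigr)
\le\exp\Bigl(\frac{8r^2d^3-10r^2d^3}{\delta^2}\Bigr)\le\exp(-2r^2).
\]
Define $\mu_g=\E[\mathcal E_{\lambda M(\omega)}\mathbf 1[\pi(\omega)=g]]$ and $\mu=\sum_g\mu_g$. Pairing the vector above with $\psi_g$ and using \eqref{eq:regular}, we obtain
\begin{equation}
\label{eq:tv}
\bigl\|\mu_g-\mu/|H|\bigr\|_{L^1(\gamma)}\le\bigl\|\mu_g-\mu/|H|\bigr\|_{L^2(\gamma)}\le\exp(-2r^2).
\end{equation}

Let $U_g$ be the set of matrices within Frobenius distance $2dr$ of some $\lambda M(\omega)$ with $\pi(\omega)=g$. Since $\int\exp(\|X\|_F^2/4)\,d\gamma=2^{d^2/2}$, Markov's inequality gives
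\[
\gamma(\|X\|_F>2dr)\le2^{d^2/2}\exp(-d^2r^2)\le\exp(-r^2).
\]
Hence $\int_{U_g^c}\mu_g\,d\gamma\le\Pr[\pi(\omega)=g]\exp(-r^2)$. Combining this with \eqref{eq:tv} and $|H|\le\exp(r^2)/4$,
\[
\sum_{g\in H}\int_{U_g^c}\mu\,d\gamma\le|H|\exp(-r^2)+|H|^2\exp(-2r^2)<1.
\]
As $\mu\,d\gamma$ is a probability measure, the sets $U_g$ have a common point. For each $g$, choose $\omega_g$ witnessing that this point lies in $U_g$. Then $\|M(\omega_g)-M(\omega_{g'})\|_F\le4dr/\lambda=\delta$.
\end{proof}

\begin{lemma}[Squaring the error]
\label{lem:square}
Let $K=\Alt(r-1)$. For $1\le j\le k$, let $(M_j(g))_{g\in K}$ be a family of contractions in $\R^{d\times d}$ of diameter at most $\delta$. Assume that
\begin{equation}
\label{eq:kcondition}
0<\delta\le1/k\qquad\text{and}\qquad2^{k/2}>|K|\,(5k/\delta)^{d^2}.
\end{equation}
Then one can choose, for each $g\in K$, a factorization $g=g_k\cdots g_1$ such that the resulting family of products $M_k(g_k)\cdots M_1(g_1)$ has diameter at most $3k^2\delta^2$.
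\end{lemma}

\begin{proof}
Write $\bar M_j=M_j(\mathrm{id})$, and put
\[
Y_j(g)=\bar M_k\cdots\bar M_{j+1}\,(M_j(g)-\bar M_j)\,\bar M_{j-1}\cdots\bar M_1.
\]
Expanding the product and using $k\delta\le1$ gives
\begin{equation}
\label{eq:taylor}
\Bigl\|M_k(g_k)\cdots M_1(g_1)-\bar M_k\cdots\bar M_1-\sum_jY_j(g_j)\Bigr\|\le\sum_{i\ge2}\binom ki\delta^i\le k^2\delta^2.
\end{equation}
Round each entry of $Y_j(g)/\delta^2$ to a nearest integer, and call the result $Z_j(g)$. Its entries have absolute value at most $2/\delta$, and $\|Y_j(g)-\delta^2Z_j(g)\|\le d\delta^2/2$.

Let $g_1,\dots,g_k$ be independent and uniform in $K$. The sum $Z=\sum_jZ_j(g_j)$ takes at most $(5k/\delta)^{d^2}$ values. Choose a value $z$ of probability at least $(5k/\delta)^{-d^2}$. Use \eqref{eq:regular} for the group $K$, with complex scalars. Fourier inversion gives
\[
\Pr[Z=z,\;g_k\cdots g_1=g]-\frac{\Pr[Z=z]}{|K|}
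=\int\exp(-\mathrm i\ip\xi z)\,\ip{R_k(\xi)\cdots R_1(\xi)\psi_{\mathrm{id}}}{\psi_g}\,d\xi,
\]
where $d\xi$ is the uniform probability measure on the torus dual to $\mathbb Z^{d\times d}$, and
\[
R_j(\xi)=\E_{u\in K}\exp(\mathrm i\ip\xi{Z_j(u)})\,\rho(u).
\]
Decompose $V$ orthogonally into irreducible subspaces. Each is preserved by $R_j(\xi)$. Each has dimension $D\ge2$, because $V$ has no nonzero invariant vector and $K$ is perfect. For unit vectors $\zeta,\zeta'$ in such a subspace, Cauchy--Schwarz and Schur orthogonality give
\[
|\ip{R_j(\xi)\zeta}{\zeta'}|\le\bigl(\E_u|\ip{\rho(u)\zeta}{\zeta'}|^2\bigr)^{1/2}=D^{-1/2}.
\]
Thus $\|R_j(\xi)\|\le2^{-1/2}$, and the integral has absolute value at most $2^{-k/2}$. By \eqref{eq:kcondition}, every $g\in K$ has a factorization with $Z=z$.

For two such factorizations, \eqref{eq:taylor} and the rounding bound show that the products differ by at most $(2k^2+kd)\delta^2$. Finally, \eqref{eq:kcondition} implies $k\ge d$.
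\end{proof}

\paragraph{Completing the proof.}
Put
\[
J=\lceil\log p\rceil,\qquad k=s^6,\qquad\delta_j=s^{-13-2^j}.
\]
Split the $m=s^{38}k^J$ steps into $k^J$ consecutive runs of length $s^{38}$. We have $720r^4d^3/\delta_0^2\le720s^{35}\le s^{38}$. Lemma~\ref{lem:coarse} therefore gives, in each run, sequences realizing every element of $K$, whose matrices have diameter at most $\delta_0$.

Suppose that $j<J$ and that we have $k^{J-j}$ consecutive families of diameter at most $\delta_j$. Then $\delta_j\le1/k$, and $2^j<p\le s^3$. Since $s\ge20$,
\[
\log|K|+d^2\log(5k/\delta_j)\le s^2+s^2(20+s^3)\log s\le2s^5\log s<k/2.
\]
So Lemma~\ref{lem:square} applies to each group of $k$ consecutive families. Concatenating the chosen sequences gives $k^{J-j-1}$ families. Each realizes every element of $K$, and each consists of contractions with diameter at most $3k^2\delta_j^2\le s^{13}\delta_j^2=\delta_{j+1}$. After $J$ rounds, one family of diameter at most $\delta_J\le s^{-p}$ remains. \qed

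\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
With $s$ and $p$ as in the theorem, we have $p\le1+2s^2\le s^3$. Put
\[
d=N+1,\qquad m=s^{38+6\lceil\log p\rceil},\qquad\eta=s^{-p}\le(n\Lambda)^{-8L}.
\]
Suppose that \eqref{eq:main} fails. Then
\begin{equation}
\label{eq:room}
3(q+w)(2m+4)^L\le s^2(sm)^L\le s^{L(47+6\log p)}\le n.
\end{equation}

\paragraph{1. Programs.}
A \emph{block} is a list of words of a common length, called its \emph{options}. An \emph{$r$-gadget} consists of three consecutive blocks. The first two are \emph{free}: each has one option realizing each element of $\Alt(r)$. The third has a single option, which realizes $e_r$. Choosing $\sigma$ and $\tau$ in the free blocks makes the gadget realize $e_r\tau\sigma$.

An \emph{$r$-program} is a sequence of $r$-gadgets, each of length at least $w$. A \emph{selection} chooses an option in every block and so defines an input word. Each block occupies the same time interval under every selection. The program is \emph{$(\ell,\varepsilon)$-decoupled} if the following holds: whenever two selections agree on a block, their contexts $c^\ell_t$ have the same tokens and distance at most $\varepsilon$ at every time $t$ in that block.

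We start with a $q$-program of $(2m+4)^L$ gadgets. Write each even permutation as at most $q$ transpositions, write $e_q$ as one letter, and pad each option at the end with no-ops to length $q+w$. Every option ends with $w$ no-ops, so this program is $(0,\eta)$-decoupled. By \eqref{eq:room}, its length is at most $n$.

\begin{lemma}[Decoupling one more layer]
\label{lem:layer}
Let $\ell<L$, $6\le r\le q$ and $\varepsilon\ge\eta$. Suppose there is an $(\ell,\varepsilon)$-decoupled $r$-program of length at most $n$ with $(2m+4)B$ gadgets. Then there is an $(\ell+1,30n^2\Lambda^2\varepsilon)$-decoupled $(r-1)$-program of the same length with $B$ gadgets.
\end{lemma}

\begin{proof}
\emph{Linear form of the layer.} Write $A_t,b_t,h_t$ for the quantities of layer $\ell+1$, and put
\[
D_t=\frac1{1+1/n}\begin{pmatrix}A_t&b_t/(n\Lambda)\\0&1\end{pmatrix}\in\R^{d\times d}.
\]
This matrix is a contraction, because $\|A_t\|\le1$ and $\|b_t\|\le\Lambda$. Moreover,
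\[
\binom{h_t}{n\Lambda}=(1+1/n)^t\,D_t\cdots D_1\binom{h_0}{n\Lambda}.
\]
For two inputs and $t\le n$, it follows that
\begin{equation}
\label{eq:state}
\|h_t-h'_t\|\le6n\Lambda\,\|D_t\cdots D_1-D'_t\cdots D'_1\|.
\end{equation}

\emph{Nominal matrices.} Fix a default option in each block. The \emph{nominal} matrices of an option are the matrices $D_t$, for $t$ in its block, obtained by selecting that option and the defaults elsewhere. Under any selection, decoupling and regularity put each true matrix within $2\Lambda\varepsilon$ of the nominal matrix of the selected option. Two products of contractions differ by at most the sum of the differences of their factors. Hence the true product up to any time is within $2n\Lambda\varepsilon$ of the nominal product.

For gadget $j$, let $F_j(\sigma)$ be the nominal product over its first block. Let $G_j(\tau)$ be the nominal product over its second and third blocks. These are contractions, and each depends only on the option indicated.

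\emph{The new program.} Divide the old gadgets into groups of $2m+4$. Within a group, the first $m+1$ gadgets form a new free block, and so do the next $m+1$. To define such a block, apply Proposition~\ref{prop:erasure} to its first $m$ gadgets. The option for $g\in\Alt(r-1)$ selects $\omega_g$ in these gadgets and $\sigma=\tau=\mathrm{id}$ in the last one. It realizes $g$, since $e_r$ is the identity on $[r-1]$.

The remaining two gadgets form the new merge block. In the first, take $\tau=\mathrm{id}$ and let $\sigma$ be the cycle $r-2\mapsto r-1\mapsto r\mapsto r-2$. This gadget sends both $r-2$ and $r-1$ to $r-1$ and fixes $[r-3]$. In the second, take an admissible pair for which $\pi(\sigma,\tau)$ transposes $r-2$ and $r-1$. Together they realize $e_{r-1}$.

\emph{Decoupling.} Every selection of the new program is a selection of the old one. Take two that agree on a new block, and let $t$ lie in that block. They agree on the old block containing $t$, so their contexts $c^\ell_t$ have the same tokens and distance at most $\varepsilon$. It remains to compare the states of layer $\ell+1$ at times $t'$ with $t-w<t'\le t$. For $t'\le0$ these states coincide.

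Every new block ends with an old gadget of length at least $w$ in which there is no choice. So a time $t'\ge1$ lies either in the current new block or in this final gadget of the preceding one. The two nominal products up to $t'$ therefore differ only in complete runs of $m$ gadgets, where they use sequences $\omega_g$ and $\omega_{g'}$. There are at most $n$ such runs, and each contributes at most $\eta$. The true products thus differ by at most
\[
n\eta+4n\Lambda\varepsilon\le5n\Lambda\varepsilon.
\]
Now \eqref{eq:state} gives $\|h_{t'}-h'_{t'}\|\le30n^2\Lambda^2\varepsilon$.
\end{proof}

\paragraph{2. Two inputs that the network confuses.}
Apply Lemma~\ref{lem:layer} for $\ell=0,\dots,L-1$, with $r=q-\ell\ge6$. We obtain a $(q-L)$-program with one gadget, of length at most $n$, which is $(L,(30n^2\Lambda^2)^L\eta)$-decoupled.

Select $\sigma=\mathrm{id}$, and select either $\tau=\mathrm{id}$ or the cycle $\tau=(1\,2\,3)$. Since $q-L\ge5$, the first word leaves the ball in cup $1$ and the second leaves it in cup $2$. Their final outputs must therefore differ by at least $1$. But the two selections agree on the last block. By regularity and $n\Lambda\ge2$, their final outputs differ by at most
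\[
\Lambda(30n^2\Lambda^2)^L\eta<(n\Lambda)^{8L}\eta\le1.
\]
This contradiction proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:width}}
\paragraph{(a)} Put $z=(\log n)/(L\log s)$. If $z\ge1$, then $p\le17aL^2z$, so \eqref{eq:main} gives
\[
z<47+6\log(17aL^2)+6\log z.
\]
Since $6\log z\le z/2+17$, we obtain $z<178+24\log(aL)\le178\log(2aL)$. The last bound also holds when $z<1$. Thus
\[
s\ge n^{1/(178L\log(2aL))}.
\]
For large $n$, this exceeds the ceiling of each of $20$, $q$, $w$ and $(a+1)\log n$. Hence $s=N+1$, and the stated bound follows for large $n$.

\paragraph{(b)} We have $p\le s^3$ and $\log s\ge4$. So \eqref{eq:main} gives
\[
\log n<L(47+18\log s)\log s\le30L(\log s)^2,
\]
which is the stated bound. \qed

\end{document}
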